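# A Short Proof of the Error Bounds for Fractal Perturbations of the Nadaraya–Watson Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Luor and Liu bounded the expectations of $|f_{[\hat m]}-\hat m|^2$ and $|f_{[\hat m]}-m|^2$, where $m$ is a Hölder continuous regression function, $\hat m$ is its Nadaraya–Watson estimator with a nonnegative, continuous, compactly supported kernel, and $f_{[\hat m]}$ is a fractal perturbation of $\hat m$. We give a short proof based on the fact that $\hat m$ and its chord are convex combinations of the observations. Under the original hypotheses, the first bound is improved by a factor of at least nine. The second bound, as printed, is false for some very large bandwidths. We prove a corrected form with no upper restriction on the bandwidth. It implies the printed bound whenever the counting estimate in the original proof is valid, and for every admissible bandwidth not exceeding the length of the interval.

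**Keywords:** Nadaraya–Watson estimator; fractal interpolation; mean squared error; Minkowski's inequality

## 1. Introduction

Fitting a curve to noisy observations of an irregular function involves two tasks. The noise has to be averaged out, and the fitted curve should still be allowed to look rough.

Kernel regression is a classical tool for the first task. The Nadaraya–Watson estimator $\hat m$ of a function $m$ is a local weighted average of the observations. Accounts of its bias and variance can be found in [1,2].

Fractal interpolation functions (FIFs), due to Barnsley [3], are a tool for the second task. Navascués [4] used them to attach a fractal perturbation to a continuous function. FIFs for random data were studied in [5], and their use in curve fitting in [6,7]. In [6], Luor and Liu constructed a fractal perturbation $f_{[\hat m]}$ of $\hat m$. Their main result ([6], Theorem 3) bounds its mean squared distances from $\hat m$ and from $m$. Their proof is the only earlier one known to us.

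The aim of this paper is to simplify that proof. Its main step is to control $\hat m-p$, where $p$ is the chord joining the endpoints of the graph of $\hat m$. In [6], this difference is split into two increments. The nodes contributing to each increment are located and counted by means of the minimal spacing, the differences of weights are estimated, and the Cauchy–Schwarz inequality is applied. We replace all these steps by one observation: $\hat m(t)$ and $p(t)$ are convex combinations of the observations, so neither has a larger $L^2$ norm than the largest $L^2$ norm of an observation. We also replace the three-case count in ([6], Lemma 1) by a single pigeonhole argument.

The other ingredients are standard, and we include their proofs. The geometric series in Section 2 is a form of the usual uniform perturbation estimate for FIFs (see [4] and [8], Section 2.2). The bias–variance computation in Section 3 is the one used in [2,6].

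Our argument needs neither the minimal spacing nor the a priori moment assumption of [6], and it allows all scaling factors of modulus below $1$, rather than below $2^{-1/2}$. One correction to the original statement is unavoidable. Its second inequality can fail when the bandwidth is much larger than the interval (Example 1). We obtain that inequality as printed under condition (13) below, which the original proof uses implicitly, and in a corrected form without this condition.

Throughout, $N\ge2$ and $0=t_0<t_1<\dots<t_N=1$ are fixed nodes. We write $I=[0,1]$, $I_i=[t_{i-1},t_i]$, and
$$a_N=\min_{1\le i\le N}(t_i-t_{i-1}),\qquad A_N=\max_{1\le i\le N}(t_i-t_{i-1}).$$
For a function $g$ on $I$, let $\|g\|_\infty=\sup_{t\in I}|g(t)|$. For a random variable $Z$, let $\|Z\|_2=(\mathbf E[Z^2])^{1/2}$.

## 2. Fractal Interpolation Functions

We first recall the construction used in [6]. For $i=1,\dots,N$, fix a number $s_i\in(-1,1)$ and a homeomorphism $L_i:I\to I_i$ with $L_i(0)=t_{i-1}$ and $L_i(1)=t_i$. Put $s=\max_i|s_i|$. Given a continuous function $u$ on $I$, let $p(t)=(1-t)u(0)+tu(1)$ be its chord.

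For continuous $h$ that agree with $u$ at $0$ and $1$, set $Th=u+s_i(h-p)\circ L_i^{-1}$ on $I_i$. The pieces agree with $u$ at the nodes, so $T$ maps this complete metric space of functions into itself. Since $\|Th-Th'\|_\infty\le s\|h-h'\|_\infty$, it has a unique fixed point.

**Definition 1.** *The fractal perturbation $f_{[u]}$ of $u$ is the fixed point of $T$.*

Thus $g=f_{[u]}-u$ satisfies
$$g(t)=s_i(u-p)(L_i^{-1}(t))+s_i\,g(L_i^{-1}(t)),\qquad t\in I_i. \tag{1}$$
Fix $t$ and substitute (1) into itself repeatedly, taking the smaller index $i$ at a shared endpoint. After $n$ steps, the term containing $g$ has modulus at most $s^n\|g\|_\infty$, which tends to zero. Hence
$$f_{[u]}(t)-u(t)=\sum_{j=1}^\infty c_j\,(u-p)(z_j),\qquad |c_j|\le s^j. \tag{2}$$
Here the $z_j\in I$ are the successive preimages of $t$, and $c_j$ is the product of the first $j$ scaling factors encountered. Neither depends on $u$.

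## 3. The Nadaraya–Watson Estimator

The following assumptions, all taken from ([6], Theorem 3), hold for the rest of the paper. The observations are
$$Y_i=m(t_i)+\epsilon_i,\qquad i=0,\dots,N,$$
where the $\epsilon_i$ are independent, $\mathbf E[\epsilon_i]=0$, and $\mathbf E[\epsilon_i^2]\le\sigma^2<\infty$. For some $\lambda>0$ and $0<\beta\le1$,
$$|m(t)-m(t')|\le\lambda|t-t'|^\beta,\qquad t,t'\in I. \tag{3}$$
The kernel $k$ is continuous, the bandwidth is $d>0$, and there are positive numbers $C_1,\eta,\alpha$ with
$$C_1\chi_{[-\eta,\eta]}\le k\le\chi_{[-1,1]},\qquad A_N<2d\eta,\qquad A_N\le\frac{\alpha}{N}. \tag{4}$$
The estimator is
$$\hat m(t)=\sum_{i=0}^N W_i(t)Y_i,\qquad W_i(t)=\frac{k((t-t_i)/d)}{\sum_{j=0}^N k((t-t_j)/d)}. \tag{5}$$

**Lemma 1.** *Every $t\in I$ is within distance $d\eta$ of at least*
$$\nu=\min\{N+1,\ \eta Nd/\alpha\}$$
*nodes.*

**Proof.** Let $n$ be the number of nodes with $|t-t_j|\le d\eta$. Then $n\ge1$, because $A_N<2d\eta$. If $n\le N$, choose a block $[t_j,t_{j+n}]$ containing $t$. Its $n+1$ nodes are all within $nA_N$ of $t$, and they cannot all be within $d\eta$ of $t$. Therefore $d\eta<nA_N\le n\alpha/N$. □

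The denominator in (5) is thus at least $C_1\nu>0$. So $\hat m$ is continuous, and
$$0\le W_i(t)\le\frac1{C_1\nu},\qquad \sum_{i=0}^N W_i(t)=1,\qquad W_i(t)=0\ \text{ if }|t-t_i|>d. \tag{6}$$
Since the errors are independent and centered, (3) and (6) give
$$\mathbf E[|\hat m(t)-m(t)|^2]=\Big(\sum_i W_i(t)\big(m(t_i)-m(t)\big)\Big)^2+\sum_i W_i(t)^2\,\mathbf E[\epsilon_i^2]\le\lambda^2d^{2\beta}+\frac{\sigma^2}{C_1\nu}. \tag{7}$$

## 4. Error Bounds for the Fractal Perturbation

We apply Definition 1 to each realization of $\hat m$. By (2), $f_{[\hat m]}(t)$ is a pointwise limit of linear combinations of the $Y_i$, so it is a random variable.

**Theorem 1.** *Under the assumptions of Section 3, let $0\le s<1$ and $M=\max_i|m(t_i)|$. Then*
$$\|\mathbf E[|f_{[\hat m]}-\hat m|^2]\|_\infty\le\frac{4s^2(M^2+\sigma^2)}{(1-s)^2}, \tag{8}$$
$$\|\mathbf E[|f_{[\hat m]}-m|^2]\|_\infty\le\frac{8s^2(M^2+\sigma^2)}{(1-s)^2}+2\lambda^2d^{2\beta}+\frac{2\sigma^2}{C_1\nu}. \tag{9}$$

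**Proof.** Put $K=(M^2+\sigma^2)^{1/2}$, so that $\|Y_i\|_2\le K$ for all $i$. For every $z\in I$, both $\hat m(z)$ and $p(z)=(1-z)\hat m(0)+z\hat m(1)$ are convex combinations of the $Y_i$ with nonrandom coefficients. Hence $\|\hat m(z)-p(z)\|_2\le2K$. The $c_j$ and $z_j$ in (2) are also nonrandom, so Minkowski's inequality gives
$$\|f_{[\hat m]}(t)-\hat m(t)\|_2\le\sum_{j=1}^\infty 2Ks^j=\frac{2Ks}{1-s}.$$
This is (8). Inequality (9) follows from (7), (8), and $(a+b)^2\le2a^2+2b^2$. □

The bounds of [6] now follow by comparing constants.

**Corollary 1** ([6], Theorem 3, with the bandwidth condition made explicit). *Under the assumptions of Section 3, suppose that $0<s<2^{-1/2}$ and $a_N\ge\tau/N$ for some $\tau>0$. Put*
$$B=\frac{72s^2\alpha^2(M^2+\sigma^2)}{(1-2s^2)C_1^2\eta^2\tau^2}\cdot\frac{(Nd+\tau)^2}{(Nd)^2}. \tag{10}$$
*Then*
$$\|\mathbf E[|f_{[\hat m]}-\hat m|^2]\|_\infty\le B. \tag{11}$$
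*Moreover,*
$$\|\mathbf E[|f_{[\hat m]}-m|^2]\|_\infty\le2B+2\lambda^2d^{2\beta}+\frac{2\alpha\sigma^2}{C_1\eta}\cdot\frac1{Nd} \tag{12}$$
*provided that*
$$\eta Nd\le\alpha(N+1). \tag{13}$$
*Both conclusions remain true with $B/9$ in place of $B$.*

**Proof.** By (4), $C_1\le1$ and $\eta\le1$. Also $\tau\le Na_N\le NA_N\le\alpha$, and $2(1-s)^2-(1-2s^2)=(1-2s)^2\ge0$. Therefore
$$\frac{4s^2(M^2+\sigma^2)}{(1-s)^2}\le\frac{8s^2(M^2+\sigma^2)}{1-2s^2}\le\frac B9 .$$
Condition (13) says that $\nu=\eta Nd/\alpha$. Now apply Theorem 1. □

Inequalities (11) and (12) are (19) and (20) of [6]. Since $\eta\le1\le NA_N\le\alpha$, condition (13) is automatic when $d\le1$, and more generally when $d\eta\le1$.

Although (13) is not stated in [6], the argument there depends on it. The proof of ([6], Lemma 1) asserts that at least $d\eta/A_N\ge\eta Nd/\alpha$ nodes lie within $d\eta$ of each point. There are only $N+1$ nodes, so this assertion forces (13). Corollary 1 therefore covers every case in which that count is valid. The first example shows that (13) cannot simply be deleted.

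**Example 1.** Let $N=2$, $t_i=i/2$, and $\alpha=\tau=1$. Take $k(z)=\max\{1-|z|,0\}$, $C_1=\eta=1/2$, $d=40$, and $s_1=s_2=10^{-3}$. Let the errors be independent standard normal variables, with $\sigma=1$. Let $m$ be any function with $m(0)=0$ that satisfies (3) with $\lambda=10^{-3}$, so that $M\le10^{-3}$.

All hypotheses of ([6], Theorem 3) hold, the finiteness of $\|\mathbf E[|f_{[\hat m]}-\hat m|^2]\|_\infty$ being a consequence of (8). The points $(t_i,\hat m(t_i))$ are also almost surely non-collinear, as the construction in [6] assumes, because $W_1(0)=W_1(1)=1/3<W_1(1/2)$.

The right-hand side of (12) is less than $0.003+0.004+0.1<0.11$. However, $f_{[\hat m]}(0)=\hat m(0)$, and the three weights sum to one. Thus
$$\mathbf E[|f_{[\hat m]}(0)-m(0)|^2]\ge\sum_{i=0}^2W_i(0)^2\ge\frac13,$$
and (12) fails.

**Example 2.** The coefficient $4s^2/(1-s)^2$ in (8) cannot be reduced. Let $N=3$, $t_i=i/3$, and $\alpha=1$, with affine $L_i$ and all $s_i=s$. Use the kernel of Example 1 with $d=1/3$, $\eta=2/3$, and $C_1=1/3$. Take $\sigma=0$ and $m(t)=9t(1-t)-1$. The observations are $-1,1,1,-1$, so $M=1$, $p\equiv-1$, and $\hat m(1/2)=1$. Since $L_2(1/2)=1/2$, Equation (1) gives
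$$f_{[\hat m]}(1/2)-\hat m(1/2)=\frac{2s}{1-s},$$
and (8) is an equality.

## 5. Conclusions

The distance between the Nadaraya–Watson estimator and its fractal perturbation is controlled by convexity and a geometric series. One count of nodes and the usual bias–variance identity then control the distance to the regression function. This proves the first bound of Luor and Liu in full, and their second bound under the bandwidth condition (13), without which it can fail. Inequality (9) covers the remaining bandwidths as well.

The proof of (8) uses only that the weights are continuous, nonrandom, nonnegative, and sum to one, and that $\mathbf E[Y_i^2]\le M^2+\sigma^2$. That bound therefore holds for every linear smoother with such weights, even when the errors are dependent.
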